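# How far must a ReLU neuron move? The sample complexity of escaping the NTK regime grows with the width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nichani, Bai and Lee showed that a wide two-layer network with a smooth activation can beat its Neural Tangent Kernel (NTK) by moving only in "good" directions, along which its linearization stays close to a low-degree polynomial. It then learns a dense degree-$k$ polynomial plus a sparse degree-$(k+1)$ polynomial from about $d^k$ samples instead of $d^{k+1}$, at every sufficiently large width $m$. We ask what the same directions achieve for ReLU, and determine the answer up to a factor $d^{o(1)}$. For each $q\in[2,\infty]$ and a generically shifted ReLU, the good fit of least $\ell_{2,q}$ norm has sample complexity
$$\max\Big\{d^k,\ \min\big\{d^{(3k+1)/4}m^{1/4},\ d\,m^{1-3/(2\min\{q,k+1\})}\big\}\Big\}.$$
The advantage over the NTK is therefore confined to a window of widths. For smooth activations the same estimator needs only $d^{k+o(1)}$ samples throughout. The cause is that neurons near the kink can memorize $dm\delta^3$ labels by moving a distance $\delta$, while leaving the linearization almost unchanged. We also show that, with ReLU and large polynomial width, every global minimizer of the Nichani–Bai–Lee objective has vanishing training loss and converges to the zero function.

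## 1 Introduction

A wide network whose weights stay near initialization is well described by its linearization, and so behaves like a kernel method [1, 2]. On the sphere in $d$ dimensions, such a method needs about $d^{k+1}$ samples to learn any component of degree $k+1$, however simple that component is [3].

Nichani, Bai and Lee [4] found a way around this barrier in which each neuron still moves very little. They penalize the high-degree part of the linear term, on both the sample and the population. The displacements that remain are their *good directions*. Along them the quadratic Taylor term, the QuadNTK of Bai and Lee [5], learns a sparse polynomial of degree $k+1$ from about $d^k$ samples. This gain of a factor $d$ persists as the width grows and the movement of each neuron tends to zero.

The analysis in [4] assumes a smooth activation, although its CIFAR-10 experiment uses ReLU. One might expect smoothness to matter only for optimization. Indeed, the correlation of a ReLU neuron with a polynomial is a smooth function of its weights, so a ReLU network has a well-defined quadratic term at the population level. This suggests the following question.

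> **Q: Do the good directions give a ReLU network the same statistical gain? If not, how does the gain depend on how far its neurons move?**

### 1.1 Motivation

The following heuristic predicts the answer. Suppose that each neuron moves a distance $\delta\le d^{-1/2}$.

**The cost of learning.** The nonlinear response of one neuron has correlation about $\delta^2d^{-(k-1)/2}$ with a sparse harmonic of degree $k+1$. There are $m$ neurons, each with output weight $m^{-1/2}$. Learning therefore requires $m\delta^4\approx d^{k-1}$, whether or not the activation is smooth.

**The cost of memorizing.** For a smooth activation, the nonlinear response of a neuron has mean square $\delta^4$. For ReLU it has size $\delta$ on the $\delta$-fraction of inputs near the kink, so its mean square is $\delta^3$. With $d$ parameters per neuron, the good directions should fit $dm\delta^4$ labels in the first case and $dm\delta^3$ in the second.

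**The comparison.** A norm penalty selects the cheaper solution. At the radius needed for learning, the two capacities are $d^k$ and $d^k/\delta$. So ReLU should gain only a factor $d\delta$ over the NTK, and should gain nothing unless its neurons move farther than $1/d$.

### 1.2 Our Contributions

We prove this prediction with matching upper and lower bounds (Theorem 1). The result covers all polynomial widths above $d^{k-1}$ and all penalties $\ell_{2,q}$ with $q\ge2$. These include weight decay toward initialization and the $\ell_{2,4}$ penalty of [4, 5]. For smooth activations we show that the same estimator suffers no loss from width (Proposition 2), so the activation is responsible for the difference. Finally, we show that the regularized objective of [4], with its prescribed parameters, learns nothing when used with ReLU at large width (Theorem 3).

Section 2 gives the setup, Section 3 the results, and Section 4 the main lemmas. Complete proofs are in the appendices.

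### 1.3 Related Work

The closest works are [4] and [5]; see also [6]. They prove upper bounds for smooth quadratic models, using random signs as in [7] to suppress the linear term. Bai and Lee explicitly exclude ReLU. We know of no earlier lower bound showing that the exclusion is statistically necessary, and no earlier sharp dependence on width in this regime. Stronger guarantees are known when neurons move far enough to align with the target [8, 9]. Those algorithms do not restrict the linear term, so our lower bound does not apply to them.

Worst-case bounds for a whole ball around initialization appear in [10, 11]. In our scaling, the bound of Daniely and Granot [10] is $\tilde O(dm\delta^2+m)$. Magen and Shamir [11] give a size-independent bound for smooth activations. We study the good part of the ball, for which the tight threshold is $dm\delta^3$. Our lower bound is on the test error of the estimator itself.

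Our constructions use several known ideas. Label-weighted sums of inputs are used for memorization in [12, 13]. Haas et al. [14] add a small high-frequency term to an activation so that a network can interpolate with spikes; we show that ReLU produces such a term by itself. Comparing the norms of a memorizing and a generalizing solution is also the basis of the account of grokking in [15].

## 2 Preliminaries

### 2.1 Problem Setup

We use the model of [4]. The sample $\mathcal D$ consists of $n$ independent inputs $x_i$, uniform on $\mathcal S^{d-1}(\sqrt d)$, with labels $y_i=f^*(x_i)$. Fix integers $k,R\ge1$ and put $p=k+1$.

**Assumption 1 (Low-degree plus sparse).** The target is $f^*=f_k+\sum_{i=1}^R\alpha_i(\beta_i\cdot x)^p$, where $\deg f_k\le k$, $\|f_k\|_{L^2}\le1$, $|\alpha_i|\le1$ and $\|\beta_i\|=1$.

The network and its linear term are
$$f(x;W)=\frac1{\sqrt m}\sum_{r=1}^ma_r\sigma\big((w_{0,r}+w_r)\cdot x\big),\qquad f_L(x;W)=\frac1{\sqrt m}\sum_{r=1}^ma_r\sigma'(w_{0,r}\cdot x)\,w_r\cdot x .$$
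Only the displacement $W=[w_1,\dots,w_m]$ is trained. For $r\le m/2$, the $w_{0,r}$ are independent uniform unit vectors, $w_{0,r+m/2}=w_{0,r}$, and $a_r=-a_{r+m/2}=1$. Thus $f(\cdot;0)=0$. Unless stated otherwise, $\sigma(z)=(z-b)_+$ for a fixed $b\in\mathbb R$.

The next assumption is used only for upper bounds. Here $G\sim\mathcal N(0,1)$ and $\mathrm{He}_j$ is the $j$th Hermite polynomial.

**Assumption 2.** $\mathbb E[\sigma(G)\mathrm{He}_j(G)]\ne0$ for $1\le j\le p$.

For ReLU this says that $\mathrm{He}_j(b)\neq0$ for $j\le k-1$, which excludes finitely many shifts.

Throughout, $d\to\infty$ and, for fixed $\eta\in(0,1]$ and $C$,
$$d\le n\le d^C,\qquad d^{k-1+\eta}\le m\le d^C .$$

**Notation.** We write $\mathbb E_n$ for the sample average and $\|g\|_n^2=\mathbb E_ng^2$. The projection onto spherical harmonics of degree $\ell$ is $P_\ell$, and $P_{\le L},P_{>L}$ are the corresponding sums. Constants in $\lesssim$ and $\asymp$ do not depend on $d,m,n$.

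We write $X\prec Y$ if $\mathbb P(|X|>d^\gamma Y)\le d^{-D}$ for all fixed $\gamma,D>0$ and all large $d$. A quantity is *negligible* if it is $O(d^{-D})$ for every $D$. All our variables have moments bounded by powers of $d$, so events of negligible probability can be discarded inside expectations. "With high probability" means with probability $1-o(1)$.

### 2.2 Good Fits

We measure movement by
$$\delta_q(W)=m^{-1/q}\|W\|_{2,q}=\Big(\frac1m\sum_r\|w_r\|^q\Big)^{1/q},\qquad \delta_\infty(W)=\max_r\|w_r\| .$$
This quantity is nondecreasing in $q$. Fix a tolerance $\varepsilon\in(0,1)$.

**Definition.** A displacement $W$ is a *good fit* if $\|f(\cdot;W)-f^*\|_n\le\varepsilon$ and some polynomial $g$ of degree at most $k$ satisfies
$$\|f_L(\cdot;W)-g\|_{L^2}\le\varepsilon,\qquad\|g\|_{L^2}\le1,\qquad\|f_L(\cdot;W)-g\|_n\le\varepsilon .$$
A *shortest good fit* is a good fit that minimizes $\delta_q$.

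The three conditions on $g$ are constraint versions of the regularizers $\mathcal R_1,\mathcal R_2,\mathcal R_3$ of [4]. They use the degree-$\le k$ polynomials in place of the feature eigenspace that approximates them there. Minimizing $\delta_4$ corresponds to $\mathcal R_4$. The good fits form a closed set, so a shortest one exists whenever the set is nonempty.

## 3 Main Theorem

Fix $q\in[2,\infty]$, let $\bar q=\min\{q,p\}$, and define
$$\delta_*=\min\Big\{\Big(\frac{d^{k-1}}m\Big)^{1/4},\ m^{-1/(2\bar q)}\Big\},\qquad n_*=dm\delta_*^3=\min\Big\{d^{(3k+1)/4}m^{1/4},\ d\,m^{1-3/(2\bar q)}\Big\}.$$
Note that $m^{-1/4}\le\delta_*\le d^{-\eta/4}$.

**Theorem 1.** In each of the following cases, with high probability a good fit exists and every shortest good fit $\hat W$ satisfies the stated bounds.

**(a)** If Assumption 2 holds and $n\ge d^\eta\max\{d^k,n_*\}$, then
$$\|f(\cdot;\hat W)-f^*\|_{L^1}\le3\varepsilon+o(1).$$

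**(b)** If $n\le d^{-\eta}n_*$, then for every shift $b$, including $b=0$,
$$\|f(\cdot;\hat W)-f^*\|_{L^2}\ge\|P_pf^*\|_{L^2}-\varepsilon-o(1),$$
$$\|f(\cdot;\hat W)-f^*\|_{L^1}\ge c_0\big(\|P_pf^*\|_{L^2}-\varepsilon\big)-o(1),$$
where the constant $c_0>0$ does not depend on $\varepsilon$.

**Remark 1.** Any method needs order $d^k$ samples to learn an arbitrary $f_k$. Theorem 1 thus identifies the sample complexity as $\max\{d^k,n_*\}$, up to $d^{o(1)}$. It exceeds the kernel rate $d^{k+1}$ once
$$\log_d m>\max\Big\{k+3,\ \frac{2k\bar q}{2\bar q-3}\Big\}.$$
For a dense quadratic plus a sparse cubic, with $q=4$, the result reads as follows.

| Width | Samples | Compared with the NTK rate $d^3$ |
|---|---|---|
| $d\ll m\le d^2$ | $d^2$ | full gain |
| $d^2\le m\le d^3$ | $d\,m^{1/2}$ | partial gain |
| $d^3\le m\ll d^5$ | $d^{7/4}m^{1/4}$ | partial gain |
| $m\gg d^5$ | $d^{7/4}m^{1/4}$ | worse |

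**Remark 2.** For $q=\infty$ and $m\ge d^{k+1}$ we have $n_*=d^k/\delta_*$, as predicted in Section 1.1.

The dependence on width disappears when the activation is smooth.

**Proposition 2.** Let $\sigma$ instead satisfy $\|\sigma'\|_\infty,\|\sigma''\|_\infty\le1$ and Assumption 2. Then the conclusion of Theorem 1(a) holds whenever $n\ge d^{k+\eta}$.

Our last result concerns the exact objective of [4]. Write $f_L(x;W)=\langle\varphi(x),W\rangle$ and $\Sigma=\mathbb E[\varphi(x)\varphi(x)^T]$. Let $\Pi$ project onto the top $n_k$ eigenvectors of $\Sigma$, where $n_k\asymp d^k$ is the dimension of the space of degree-$\le k$ polynomials on the sphere. The objective is
$$\mathcal L_\lambda(W)=\mathbb E_n\operatorname{loss}(y,f(x;W))+\sum_{i=1}^4\lambda_i\mathcal R_i(W),$$
where
$$\mathcal R_1=\|f_L(\cdot;W-\Pi W)\|_{L^2}^2,\qquad \mathcal R_2=\|f_L(\cdot;\Pi W)\|_{L^2}^2,$$
$$\mathcal R_3=\|f_L(\cdot;W-\Pi W)\|_n^2,\qquad\mathcal R_4=\|W\|_{2,4}^8 .$$
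The parameters prescribed in [4, Theorem 4] are $\lambda_1=\lambda_3=\varepsilon m^{1/2}d^{-(k-1)/2}$, $\lambda_2=\varepsilon$ and $\lambda_4=\varepsilon d^{-2(k-1)}$.

**Theorem 3.** Let $\sigma(z)=(z-b)_+$ and $m\ge n^4d^{10k}$. Let the loss be continuous with $0\le\operatorname{loss}(y,z)\le(y-z)^2$. With high probability, every global minimizer $\hat W$ of $\mathcal L_\lambda$ has training loss $o(1)$ and satisfies $\|f(\cdot;\hat W)\|_{L^2}=o(1)$.

The proof in [4] takes $m\gtrsim n^4d^{26(k+1)/3}$, which already meets this width condition when $k\le6$. In Theorem 3 even the dense part of the target is lost.

## 4 Proof Sketch

We find the shortest displacement that can learn the sparse term, and then find how many labels a displacement of that length can memorize.

All our constructions have the following form. A *plan* is a randomized rule that takes $\mathcal D$ and an independent uniform unit vector $w$, and returns $(s,V)\in\{-1,0,1\}\times\mathbb R^d$, with $V=0$ when $s=0$. Its *output* and *linear output* are
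$$N(x)=\frac{\sqrt m}2\,\mathbb E\big[s\{\sigma((w+V)\cdot x)-\sigma(w\cdot x)\}\mid\mathcal D\big],\qquad N_L(x)=\frac{\sqrt m}2\,\mathbb E\big[s\,\sigma'(w\cdot x)V\cdot x\mid\mathcal D\big].$$
To *realize* a plan, apply it independently to each pair of neurons with $w=w_{0,r}$. Move the neuron whose output weight is $s$ by $V$, and leave its twin at rest. The next lemma is the usual sampling argument of Maurey and Barron [16].

**Lemma 4.** Let $W$ realize a plan. In both $\|\cdot\|_{L^2}$ and $\|\cdot\|_n$, up to a negligible term,
$$\mathbb E\|f-N\|^2+\mathbb E\|f_L-N_L\|^2\prec\mathbb E\|V\|^2 .$$
Also $\mathbb E\,\delta_q(W)^q\le\mathbb E\|V\|^q$ for finite $q$, and $\|V\|\prec\delta$ implies $\delta_\infty(W)\prec\delta$.

### 4.1 Expressivity

Let $\delta_L=(d^{k-1}/m)^{1/2}$. This is the movement with which the linear term can fit $f_k$. The next two lemmas show that the sparse term costs $\delta_*$.

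**Lemma 5.** Let $\sigma$ be any 1-Lipschitz function satisfying Assumption 2, and fix $\gamma>0$. With high probability there is a good fit with $\delta_q(W)\le d^\gamma\max\{\delta_*,\delta_L\}$.

**Lemma 6.** Fix $\gamma>0$ and a spherical harmonic $h$ of degree $p$ with unit norm. With high probability, every $W$ satisfies
$$|\langle f-f_L,h\rangle|\le d^\gamma\sqrt m\,\big(d^{-(k-1)/2}\delta_q(W)^2+\delta_q(W)^{\bar q}\big).$$

### 4.2 Memorization

The main construction takes a signed mixture of Gaussian perturbations of size $\tau$. This turns ReLU into an oscillating bump of width $\tau$, located at the kink, and cancels the linear term. The bump is almost orthogonal to all low-degree polynomials, so labels stored with it barely interfere with one another.

**Lemma 7.** Fix $\gamma,c>0$ and suppose that $\tau:=d^\gamma\max\{(n/md)^{1/3},m^{-1/4}\}\le d^{-c}$. There is a plan with
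$$\|V\|\prec\tau,\qquad N_L=0,\qquad\mathbb E\|N-f^*\|_n^2=o(1).$$

At larger widths, fewer than $d$ inputs lie near the kink of a typical neuron. The neuron can then address those inputs separately.

**Lemma 8.** Fix $c>0$, let $\tau=m^{-1/4}$, and suppose that $\theta:=n\tau/d\le d^{-c}$. There is a plan with
$$\|V\|\prec\tau\sqrt{\theta+1/d},\qquad\mathbb E\|V\|^2\prec\tau^2\theta,\qquad N_L=0,\qquad\mathbb E\|N-f^*\|_n^2\prec\theta+\tau^2 .$$

### 4.3 Generalization

The next bound matches Lemma 7. Let $e_1,\dots,e_n$ be independent uniform signs.

**Lemma 9.** For every initialization and every $\delta\le1$,
$$\mathbb E\sup_{\delta_q(W)\le\delta}\Big|\frac1n\sum_ie_i(f-f_L)(x_i;W)\Big|\prec\sqrt{\frac{dm\delta^3}n}+\frac{d\sqrt m\,\delta}n+\frac1{\sqrt{md}} .$$

Below $n_*$, Lemmas 7 and 8 give a good fit much shorter than $\delta_*$. By Lemma 6, nothing that short can learn the top-degree term. Above $\max\{d^k,n_*\}$, Lemma 5 bounds the length of the shortest good fit, and Lemma 9 shows that it generalizes.

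## 5 Conclusion

Suppressing the linear term removes one way to overfit, but a kink supplies another that the linearization does not detect. For ReLU this second mechanism sets the sample complexity, and it becomes cheaper relative to learning as the width grows.

Our results concern global minimizers and determine polynomial exponents. They do not give logarithmic factors, and they make no claim about the trajectory of gradient descent. It remains open whether gradient descent on a ReLU network attains the rate of Theorem 1 inside the favorable window of widths.

## A Spherical Harmonics: Technical Background

By hypercontractivity [17], all $L^t$ norms, $1\le t<\infty$, are equivalent on polynomials of a fixed degree, with constants independent of $d$. Hence such a polynomial satisfies $g(x)\prec\|g\|_{L^2}$. In particular, $y_i\prec1$.

We also use the following standard facts [18]. The variable $v\cdot x$ is $\|v\|$-subgaussian. For $n\ge d$ we have $\|\mathbb E_nxx^T\|_{op}\prec1$. The one- and two-dimensional marginals of $x$ have uniformly bounded densities.

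We identify a spherical harmonic with its homogeneous harmonic extension to $\mathbb R^d$. Let $\pi_\ell$ be the probability density proportional to $(1-z^2/d)_+^{\ell+(d-3)/2}$. Then $\pi_0$ is the density of $w\cdot x$, and $\pi_0\asymp1$ on bounded intervals.

**Lemma 10.** Let $h$ be a harmonic of fixed degree $\ell$ with unit norm, and let $\sigma$ be Lipschitz.

**(a)** The derivatives of $h$ are $O(1)$ on $\|u\|\le2$. For a uniform unit vector $w$ and $j\le\ell$, we have $\|D^jh(w)\|_F\prec d^{-(\ell-j)/2}$.

**(b)** There is a function $A_\ell$, independent of $h$, such that
$$\mathbb E_x[\sigma(u\cdot x+t)h(x)]=A_\ell(\|u\|,t)\,h(u).\tag{1}$$
Uniformly in $\rho\in[1/2,2]$ and $t\in\mathbb R$, we have $|\partial_\rho^jA_\ell(\rho,0)|\lesssim1$ for fixed $j\ge0$, and $|\partial_t^jA_\ell(\rho,t)|\lesssim1$ for fixed $j\ge1$. Moreover,
$$\partial_t^jA_\ell(1,0)\to\mathbb E[\sigma(G)\mathrm{He}_{\ell+j}(G)].$$

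*Proof.* (a) Write $h(u)=\langle T,u^{\otimes\ell}\rangle$ with $T$ symmetric and traceless. Comparison with a Gaussian vector gives
$$\|h\|_{L^2}^2=\ell!\,c_{d,\ell}\|T\|_F^2,\qquad c_{d,\ell}=\prod_{i<\ell}\frac d{d+2i}\to1 .$$
So $\|T\|_F\asymp1$, which gives the first claim. The entries of $D^jh$ are harmonics of degree $\ell-j$. Applying the same identity to them gives $\mathbb E\|D^jh(w)\|_F^2\asymp d^{-(\ell-j)}$. Hypercontractivity completes the proof.

(b) The Funk–Hecke and Rodrigues formulas [19] give (1) with
$$A_\ell(\rho,t)=c_{d,\ell}(-\rho)^{-\ell}\int\sigma(\rho z+t)\,\pi_\ell^{(\ell)}(z)\,dz .$$
After substituting $z'=\rho z+t$, derivatives in $\rho$ and $t$ fall on $\pi_\ell$ and on powers of $\rho$. Each derivative of $\pi_\ell$ of fixed order is $O(e^{-z^2/4})$ for large $d$, and converges to the same derivative of the Gaussian density. This gives the bounds at $t=0$ and the limit. For uniformity in $t$, let one $t$-derivative fall on $\sigma$, whose derivative is bounded. ∎

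We record two consequences. First, by duality over $h$, the $L^2$-valued map
$$\Gamma_L(u)=P_{\le L}\,\sigma(u\cdot x)\tag{2}$$
has bounded derivatives of each fixed order on $1/2\le\|u\|\le2$. Second, exchanging the roles of $w$ and $x$ in (1) gives
$$\mathbb E_w\big[\sigma(w\cdot x+t)\,d^{\ell/2}h(\sqrt d\,w)\big]=A_\ell(1,t)\,h(x).\tag{3}$$

**Lemma 11.** For fixed $c,D>0$ and all sufficiently large fixed $L$, the following hold.

**(a)** If $|\phi(z)|\lesssim1+|z|$ and a plan has $\|V\|\prec d^{-c}$, then
$$\mathbb E\big\|P_{>L}\,\mathbb E[s\,\phi((w+V)\cdot x)\mid\mathcal D]\big\|_{L^2}^2\le d^{-D}.$$

**(b)** With high probability, every $W$ with $\delta_\infty(W)\le d^{-c}$ has $\|P_{>L}f(\cdot;W)\|_{L^2}\lesssim d^{-c}$.

*Proof.* Let $F,F'$ be ridge functions whose directions have cosine $\varrho$. The addition theorem gives
$$|\langle P_\ell F,P_\ell F'\rangle|=|Q_\ell(\varrho)|\,\|P_\ell F\|_{L^2}\|P_\ell F'\|_{L^2},$$
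where $Q_\ell$ is the Gegenbauer polynomial normalized by $Q_\ell(1)=1$. Laplace's formula [19] states that $Q_\ell(\varrho)=\mathbb E(\varrho+\mathrm i\sqrt{1-\varrho^2}\,Z)^\ell$, where $Z$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most $\min\{1,|\varrho|+|Z|\}$. Summing over $\ell>L$ by Cauchy–Schwarz,
$$|\langle P_{>L}F,P_{>L}F'\rangle|\lesssim(|\varrho|+d^{-1/2})^L\|F\|_{L^2}\|F'\|_{L^2}.\tag{4}$$

For (a), expand the squared norm using two copies of $(w,s,V)$ that are independent given $\mathcal D$. Their directions have $\varrho\prec d^{-1/2}+d^{-c}$, so (4) proves the claim for large $L$.

For (b), group the neurons into their $m/2$ pairs. Each pair contributes a function of norm at most $2d^{-c}/\sqrt m$, so the diagonal terms of the squared norm sum to at most $2d^{-2c}$. Initial weights of distinct pairs have inner product $\prec d^{-1/2}$. By (4), the cross terms sum to $\prec m(d^{-1/2}+d^{-c})^L$, uniformly in $W$. Take $L$ large. ∎

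## B Expressivity Proofs

### B.1 Proof of Lemma 4

Given $\mathcal D$, the value $f(x;W)$ is a sum of $m/2$ i.i.d. terms and has mean $N(x)$. Since $\sigma$ is 1-Lipschitz, each term is bounded by $|V\cdot x|/\sqrt m$. The variance is therefore at most $\mathbb E[(V\cdot x)^2\mid\mathcal D]$. The same holds for $f_L$ and $N_L$.

Now average over $x$, using $\mathbb E xx^T=I$ for the population and $\|\mathbb E_nxx^T\|_{op}\prec1$ for the sample. The statements about $\delta_q$ follow from the definition and a union bound. ∎

### B.2 Proof of Lemma 5

For each of the $R+1$ terms of $f^*$, we construct a plan whose output approximates $R+1$ times that term. We then choose one of these plans uniformly at random. None of them uses the sample.

**The dense term.** Let $g_\ell=P_\ell f_k$. By Euler's identity, $f_k(x)=x\cdot F(x)$ on the sphere, where
$$F(x)=\frac{g_0x}d+\sum_{\ell=1}^k\frac{\nabla g_\ell(x)}\ell .$$
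Split $F=\sum_\ell F_\ell$ according to the degree of its harmonic coordinates, and put
$$\xi(w)=\sum_\ell\frac{d^{\ell/2}F_\ell(\sqrt d\,w)}{\partial_tA_\ell(1,0)} .$$
The denominators are bounded away from zero by Assumption 2. Differentiating (3) gives $\mathbb E_w[\sigma'(w\cdot x)\,\xi(w)\cdot x]=f_k(x)$. Lemma 10(a) gives $\|\xi(w)\|\prec d^{(k-1)/2}$, with the term $g_0x/d$ contributing $O(1)$.

Choose a fixed $J\ge2$ with $\sqrt m\,\delta_L^J\le1/d$. Choose $c_1,\dots,c_J$ such that $\sum_ic_ii^j=\mathbf 1\{j=1\}$ for $0\le j<J$, and let $\Lambda=\sum_i|c_i|$. The plan picks $i$ with probability $|c_i|/\Lambda$ and returns
$$s=\operatorname{sign}c_i,\qquad V=\frac{2\Lambda(R+1)\,i}{\sqrt m}\,\xi(w).$$
Then $\|V\|\prec\delta_L$ and $N_L=(R+1)f_k$. Taylor expansion of (2) gives $\|P_{\le L}N-N_L\|_{L^2}\prec\sqrt m\,\delta_L^J$ for $L\ge k$. Lemma 11(a) gives $\|P_{>L}N\|_{L^2}=o(1)$ for large $L$. So $N=(R+1)f_k+o(1)$ in $L^2$.

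**A sparse term $\alpha(\beta\cdot x)^p$.** Let $j\in\{2,p\}$. Expand $(\beta\cdot x)^{p-j}=\sum_{\ell\le p-j}h_\ell(x)$ into harmonics, each of norm $O(1)$, and put
$$a(w)=\sum_\ell\frac{d^{\ell/2}h_\ell(\sqrt d\,w)}{\partial_t^jA_\ell(1,0)} .$$
Then $a(w)\prec d^{(p-j)/2}$. By (3),
$$\Phi(x,t):=\mathbb E_w[a(w)\sigma(w\cdot x+t)]=\sum_\ell\frac{A_\ell(1,t)}{\partial_t^jA_\ell(1,0)}\,h_\ell(x).$$
Thus $\partial_t^j\Phi(x,0)=(\beta\cdot x)^{p-j}$ and $|\partial_t^{j+1}\Phi(x,t)|\lesssim\sum_\ell|h_\ell(x)|$. A $j$th finite difference therefore gives
$$\sum_{i=0}^j(-1)^{j-i}\binom ji\Phi(x,i\tau\,\beta\cdot x)=\tau^j(\beta\cdot x)^p+O_{L^2}(\tau^{j+1}).\tag{5}$$

Fix a small $\gamma'>0$, let $\bar a=d^{(p-j)/2+\gamma'}$, and let $\omega\in(0,1]$. The plan is active with probability $\omega|\alpha a(w)|\mathbf 1\{|a(w)|\le\bar a\}/\bar a$, and otherwise returns $s=0$. When active, it draws $i\sim\mathrm{Binomial}(j,1/2)$ and returns
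$$s=(-1)^{j-i}\operatorname{sign}(\alpha a(w)),\qquad V=i\tau\beta .$$
Since $j\ge2$, we have $\mathbb E[sV\mid w]=0$ and hence $N_L=0$. The truncation at $\bar a$ has negligible effect. By (5), the output is $(R+1)\alpha(\beta\cdot x)^p+o(1)$ in $L^2$, provided that $\tau\to0$ and
$$\sqrt m\,\omega\tau^j=2^{j+1}(R+1)\bar a .$$
We solve this equation in one of three ways.

- If $\delta_*=(d^{k-1}/m)^{1/4}$, take $j=2$, $\omega=1$ and $\tau\asymp d^{\gamma'/2}\delta_*$.
- Otherwise, if $q\ge p$, take $j=p$, $\omega=1$ and $\tau\asymp d^{\gamma'/p}\delta_*$.
- Otherwise, take $j=p$, $\tau=d^{-\gamma'}$ and $\omega\asymp d^{(p+1)\gamma'}m^{-1/2}$. Then $\mathbb E\|V\|^q\lesssim\omega\asymp d^{(p+1)\gamma'}\delta_*^q$.

For $\gamma'$ small enough, every case has $\omega\le1$ and $\tau\le d^{-\gamma'}$.

**Combining the plans.** The mixture has $N_L=f_k$ and $\|N-f^*\|_{L^2}=o(1)$. It does not use the sample, so also $\mathbb E\|N-f^*\|_n^2=o(1)$. By Lemma 4 and Markov's inequality, its realization is with high probability a good fit with $g=f_k$. It has the claimed length if $\gamma'$ is small relative to $\gamma$. ∎

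### B.3 Proof of Lemma 6

Let $\psi(z,t)=\sigma(z+t)-\sigma(z)-\sigma'(z)t$. Then
$$(f-f_L)(x;W)=\frac1{\sqrt m}\sum_ra_r\psi(w_{0,r}\cdot x,\,w_r\cdot x),\qquad|\psi(z,t)|\le|t|\,\mathbf 1\{|z-b|\le|t|\}.\tag{6}$$
Fix $r$ and write $w=w_{0,r}$, $v=w_r$. By (1), the correlation of $\psi(w\cdot x,v\cdot x)$ with $h$ equals
$$K(w+v)-K(w)-DK(w)v,\qquad\text{where }K(u)=A_p(\|u\|,0)\,h(u).$$

Suppose that $\|v\|\le1/2$. Expand the polynomial $h$ around $w$ and apply Lemma 10(a). Uniformly in $v$ and $t\in[0,1]$, and for $j\le2$,
$$\|D^jh(w+tv)\|_{op}\prec(d^{-1/2}+\|v\|)^{p-j}.$$
The factor $A_p(\|u\|,0)$ has bounded derivatives. So the correlation is
$$\prec\|v\|^2(d^{-1/2}+\|v\|)^{p-2}\lesssim d^{-(k-1)/2}\|v\|^2+\|v\|^{\bar q}.$$
If $\|v\|>1/2$, then (6) bounds the correlation by $\|v\|\lesssim\|v\|^{\bar q}$. Sum over $r$, using $\delta_2\le\delta_q$ and $\delta_{\bar q}\le\delta_q$. ∎

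## C Memorization Proofs

### C.1 Proof of Lemma 7

**The bump.** Choose a fixed $J\ge1$ with $(n+m)\tau^{2J}\le1/d$. Put $c_j=(-1)^{j-1}\binom J{j-1}$ for $1\le j\le J+1$. Then $\sum_j|c_j|=2^J$ and $\sum_jc_jj^i=0$ for $0\le i<J$. Define
$$\Psi(z)=\sum_jc_j\,\mathbb E(z+\sqrt j\,G)_+,\qquad\sigma_\tau(z)=\sum_jc_j\,\mathbb E\,\sigma(z+\sqrt j\,\tau G)=\tau\Psi\Big(\frac{z-b}\tau\Big).$$
The function $\Psi$ is smooth. Since $\sum_jc_j=0$, it and its derivatives have Gaussian decay. It is nonzero, because $\Psi''$ is a nontrivial combination of Gaussian densities with distinct variances. Consequently,
$$|\sigma_\tau'|\lesssim1,\qquad|\sigma_\tau''|\lesssim\tau^{-1},\qquad\int|\sigma_\tau'|\,\pi_0\lesssim\tau,\qquad I_\tau:=\int(\sigma_\tau')^2\pi_0\asymp\tau.\tag{7}$$

Expand $A_\ell(\rho,\sqrt j\,\tau G)$ in its second argument, with remainder of order $2J$. Odd powers vanish in expectation, and the $c_j$ annihilate the even powers below $2J$. The same applies to $\partial_tA_\ell$. Hence (1) gives, for every fixed $L$ and $1/2\le\|u\|\le2$,
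$$\|P_{\le L}\sigma_\tau(u\cdot x)\|_{L^2}+\|P_{\le L}\sigma_\tau'(u\cdot x)\|_{L^2}\lesssim\tau^{2J}.\tag{8}$$

**The plan.** Set
$$\kappa=\frac{2^{J+1}}{\sqrt m\,I_\tau},\qquad U(w)=\frac\kappa d\sum_{i=1}^ny_i\,\sigma_\tau'(w\cdot x_i)\,x_i .$$
Pick $j$ with probability $2^{-J}|c_j|$, draw $\zeta\sim\mathcal N(0,I_d)$, and return
$$s=\operatorname{sign}c_j,\qquad V=U(w)+\tau\sqrt{j/d}\;\zeta .$$
Given $w$ and $\mathcal D$, both $s$ and $sV$ have mean zero. Therefore $N_L=0$ and, since $\|x\|^2=d$,
$$N(x)=2^{-J-1}\sqrt m\;\mathbb E_w\,\sigma_\tau\big((w+U(w))\cdot x\big).\tag{9}$$

**Its length.** Fix $w$. The vectors $y_i\sigma_\tau'(w\cdot x_i)x_i$ are i.i.d. For each unit vector $v$, the polynomial $f^*(x)\,v\cdot x$ has degree at most $k+2$ and norm $O(1)$. So (8) shows that their common mean has norm $O(\tau^{2J})$.

By (7), each coordinate is $\prec1$ and has variance $\prec\tau$. After truncation, Bernstein's inequality shows that each coordinate of the centered sum is $\prec\sqrt{n\tau}+1$. Since $\kappa/\tau\asymp(\sqrt m\,\tau^2)^{-1}\le d^{-2\gamma}$, we obtain
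$$\|U\|\prec\frac\kappa d\big(\sqrt{nd\tau}+\sqrt d+n\tau^{2J}\big)\lesssim\tau\Big(\sqrt{\frac n{md\tau^3}}+d^{-2\gamma}\Big)\lesssim d^{-\gamma}\tau .$$
In particular, $\|V\|\prec\tau$.

Let $U_i$ be $U$ with the $i$th summand removed. It satisfies the same bound and is independent of $x_i$. Hence $U_i\cdot x_i\prec d^{-\gamma}\tau$.

**Its value at a training point.** Put $z=w\cdot x_i$. Then $U\cdot x_i=U_i\cdot x_i+\kappa y_i\sigma_\tau'(z)$. By the mean value theorem and (7),
$$\sigma_\tau(z+U\cdot x_i)=\sigma_\tau(z+U_i\cdot x_i)+\kappa y_i\sigma_\tau'(z)\Big[\sigma_\tau'(z)+O\Big(\frac{|U_i\cdot x_i|+\kappa|y_i|}\tau\Big)\Big].$$
The error inside the brackets is $\prec d^{-\gamma}$. Let $N_i$ be the function (9) with $U_i$ in place of $U$. Averaging over $w$, and using (7) and the choice of $\kappa$, gives
$$N(x_i)-N_i(x_i)-y_i\prec d^{-\gamma}.$$

Finally, $N_i$ is independent of $x_i$, so $\mathbb EN_i(x_i)^2=\mathbb E\|N_i\|_{L^2}^2$. By (8), degrees at most $L$ contribute $O(m\tau^{4J})=o(1)$. By Lemma 11(a), applied to the plan $(1,U_i)$, higher degrees contribute $o(1)$ for large $L$. Thus $\mathbb E(N(x_i)-y_i)^2=o(1)$. ∎

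### C.2 Proof of Lemma 8

**The plan.** Put $\tau_j=\tau\sqrt{8|y_j|/\pi_0(b)}$, so that $\tau_j\prec\tau$. Draw independent uniform signs $s,e_1,\dots,e_n$, and return $s$ together with
$$V=\frac1d\sum_{j:\ \operatorname{sign}y_j=s}e_j\tau_j\,\mathbf 1\{|w\cdot x_j-b|\le\tau_j\}\,x_j .$$
Given $(w,s,\mathcal D)$, the vector $V$ is symmetric. Therefore $N_L=0$ and
$$N(x)=\frac{\sqrt m}2\,\mathbb E[s\,\chi(w\cdot x,V\cdot x)\mid\mathcal D],$$
where
$$\chi(z,t)=\frac{\sigma(z+t)+\sigma(z-t)}2-\sigma(z)=\frac{(|t|-|z-b|)_+}2 .$$

**Its length.** Let $M$ count the indices $j$ with $|w\cdot x_j-b|\le\tau_j$. Given $w$, it is binomial with mean $\prec n\tau$, so $M\prec1+n\tau$. Hoeffding's inequality in each coordinate gives $\|V\|\prec\tau\sqrt{M/d}$. Both bounds on $V$ follow.

**Its value at a training point.** Put $z=w\cdot x_i$ and write $V\cdot x_i=t+t'$, where $t$ is the contribution of $j=i$. If $t'$ were zero, the output would be
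$$\frac{\sqrt m}8\operatorname{sign}(y_i)\int(\tau_i-|z-b|)_+\,\pi_0(z)\,dz=y_i+O(\sqrt m\,\tau_i^3).$$
The error here is $\prec\tau$.

It remains to bound the effect of $t'$. Let $M_i$ be $M$ with index $i$ omitted. Since $x_i\cdot x_j\prec\sqrt d$ for $j\ne i$, Hoeffding's inequality gives $t'\prec\tau\sqrt{M_i/d}\prec\tau$. Fix $\gamma>0$ and let $B=\{|z-b|\le d^\gamma\tau\}$. Outside an event of negligible probability,
$$|\chi(z,t+t')-\chi(z,t)|\le|t'|\,\mathbf 1_B .$$

Except with negligible probability, the inputs have pairwise cosines at most $1/2$ in absolute value. Given such a sample, $(w\cdot x_i,w\cdot x_j)$ has a bounded density for $j\ne i$. Hence $\mathbb P_w(B)\lesssim d^\gamma\tau$ and $\mathbb E_w[M_i\mathbf 1_B]\prec d^\gamma n\tau^2$. By Cauchy–Schwarz, the effect of $t'$ on $N(x_i)$ is
$$\prec\sqrt m\,\frac\tau{\sqrt d}\,(d^\gamma\tau)^{1/2}(d^\gamma n\tau^2)^{1/2}=d^\gamma\sqrt\theta .$$
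Since $\gamma$ was arbitrary, $N(x_i)-y_i\prec\sqrt\theta+\tau$. ∎

## D Generalization Proofs

**Proof of Lemma 9.** Fix a unit vector $w$ and put
$$S(v)=\frac1n\sum_ie_i\psi(w\cdot x_i,v\cdot x_i).$$
Every column of $W$ has norm at most $\sqrt m$. Let $\mathcal G$ be the set of points of $(md^{3/2})^{-1}\mathbb Z^d$ in the ball of that radius, so that $\log|\mathcal G|\lesssim d\log d$. The function $S$ is $\sqrt d$-Lipschitz. Rounding the coordinates of $v$ toward zero therefore changes $S(v)$ by at most $1/(m\sqrt d)$, and does not increase $\|v\|$.

Take a nonzero $v\in\mathcal G$, and write $\rho=\|v\|$ and $H=\log d$. Split according to whether $|v\cdot x|\le H\rho$. By (6), the boundedness of $\pi_0$, and subgaussian tails, for every integer $j\ge2$,
$$\mathbb E|\psi(w\cdot x,v\cdot x)|^j\le C_1(H\rho)^{j+1}+(C_1\sqrt j\,\rho)^je^{-H^2/4}\le j!\,C_2H^3\rho^3(C_2H\rho)^{j-2}.$$
The last step uses $e^{-H^2/4}\le\rho$, which holds on $\mathcal G\setminus\{0\}$ for large $d$.

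Apply Bernstein's inequality with failure probability $e^{-d\log^2d}$ and take a union bound over $\mathcal G$. Uniformly over the ball,
$$S(v)\prec\|v\|^{3/2}\sqrt{\frac dn}+\|v\|\frac dn+\frac1{m\sqrt d}.$$
Use this for each $w=w_{0,r}$, sum as in (6), and apply $\delta_1\le\delta_{3/2}\le\delta_q$. ∎

## E Proofs of the Main Results

### E.1 Proof of Theorem 1(a)

Let $\gamma=\eta/10$ and $\delta=d^\gamma\max\{\delta_*,\delta_L\}\le1$. By Lemma 5, with high probability a good fit exists and $\delta_q(\hat W)\le\delta$. We have
$$dm\delta_*^3=n_*,\qquad d\sqrt m\,\delta_*\le n_*,\qquad dm\delta_L^3\le d^k,\qquad d\sqrt m\,\delta_L=d^{(k+1)/2}\le d^k,$$
where the second relation uses $\delta_*\ge m^{-1/4}$. The bound of Lemma 9 is therefore polynomially small.

Consider the class
$$\mathcal F=\big\{g+(f-f_L)(\cdot;W):\ \deg g\le k,\ \|g\|_{L^2}\le1,\ \delta_q(W)\le\delta\big\}.$$
The polynomials $g$ contribute at most $\sqrt{n_k/n}=o(1)$ to its Rademacher complexity. Symmetrization, contraction and Markov's inequality give, with high probability,
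$$\sup_{F\in\mathcal F}\big|\mathbb E_x|f^*-F|-\mathbb E_n|f^*-F|\big|=o(1).$$

Let $g$ certify that $\hat W$ is good, and take $F=g+(f-f_L)(\cdot;\hat W)$. This function is within $\varepsilon$ of $f(\cdot;\hat W)$ in both $\|\cdot\|_{L^2}$ and $\|\cdot\|_n$. Hence $\mathbb E_n|f^*-F|\le2\varepsilon$, and $\|f(\cdot;\hat W)-f^*\|_{L^1}\le3\varepsilon+o(1)$. ∎

### E.2 Proof of Theorem 1(b)

**A short good fit.** There are two cases.

- If $n\le d^{1-\eta/2}m^{1/4}$, Lemma 8 gives a plan with $\|V\|\prec d^{-\eta/4}m^{-1/4}\le d^{-\eta/4}\delta_*$.
- Otherwise $m^{-1/4}\le d^{\eta/6}(n/md)^{1/3}$, while $(n/md)^{1/3}\le d^{-\eta/3}\delta_*$ by hypothesis. Lemma 7 with $\gamma=\eta/24$ gives a plan with $\|V\|\prec d^{-\eta/8}\delta_*$.

In either case, Lemma 4 and Markov's inequality show that the realization is with high probability a good fit with $g=0$. Every shortest good fit therefore satisfies
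$$\delta_q(\hat W)\le d^{-\eta/10}\delta_*.\tag{10}$$

**The $L^2$ bound.** We may assume $P_pf^*\ne0$. Let $h=P_pf^*/\|P_pf^*\|_{L^2}$. By the definition of $\delta_*$,
$$\sqrt m\,d^{-(k-1)/2}\delta_*^2\le1,\qquad\sqrt m\,\delta_*^{\bar q}\le1 .$$
So Lemma 6 and (10) give $\langle f-f_L,h\rangle=o(1)$ at $\hat W$. Since $\hat W$ is good and $h$ is orthogonal to all polynomials of degree at most $k$, we also have $|\langle f_L,h\rangle|\le\varepsilon$. Therefore
$$\|f^*-f(\cdot;\hat W)\|_{L^2}\ge\langle f^*-f(\cdot;\hat W),h\rangle\ge\|P_pf^*\|_{L^2}-\varepsilon-o(1).$$

**The $L^1$ bound.** Let $c=\eta/20$, and obtain $W'$ from $\hat W$ by setting to zero every column longer than $d^{-c}$. By (10),
$$\|f(\cdot;\hat W)-f(\cdot;W')\|_{L^2}\le\frac1{\sqrt m}\sum_{\|\hat w_r\|>d^{-c}}\|\hat w_r\|\le d^{c\bar q}\sqrt m\,\delta_q(\hat W)^{\bar q}=o(1).$$
Lemma 11(b) now shows that $f(\cdot;\hat W)-f^*$ is within $o(1)$ in $L^2$ of a polynomial of fixed degree $L$, where $L$ does not depend on $\varepsilon$. On such polynomials $\|\cdot\|_{L^1}\ge c_0\|\cdot\|_{L^2}$. The $L^2$ bound finishes the proof. ∎

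### E.3 Proof of Proposition 2

Lemma 5 applies unchanged. Now $|\psi(z,t)|\le t^2/2$, so $\psi(w\cdot x,v\cdot x)$ has subexponential norm $O(\|v\|^2)$. The net argument of Appendix D gives
$$S(v)\prec\|v\|^2\sqrt{d/n}+1/(m\sqrt d).$$
The bound of Lemma 9 therefore becomes $\sqrt m\,\delta^2\sqrt{d/n}+(md)^{-1/2}$.

Both $\delta_*$ and $\delta_L$ are at most $(d^{k-1}/m)^{1/4}$. For the $\delta$ of Appendix E.1, the first term is thus at most $d^{2\gamma}\sqrt{d^k/n}$, which is polynomially small. The rest of that proof is unchanged. ∎

### E.4 Proof of Theorem 3

**A point with small objective.** Let $W$ realize the plan of Lemma 8. Here $\theta\le d^{-1-5k/2}$ and $\tau=d\theta/n\le\theta$. Fix a small $\gamma>0$. By Lemmas 4 and 8 and Markov's inequality, with high probability
$$\|f-f^*\|_n^2\le d^\gamma\theta,\qquad\|f_L\|_{L^2}^2+\|f_L\|_n^2\le d^\gamma\tau^2\theta,\qquad\|W\|_{2,4}^4\le\delta_\infty(W)^2\|W\|_F^2\le d^\gamma\theta .$$
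Since $\Pi$ commutes with $\Sigma$, we have $\mathcal R_1+\mathcal R_2=\|f_L\|_{L^2}^2$.

To bound $\mathcal R_3$, let $(\phi_j)$ be an $L^2$-orthonormal basis of $\{f_L(\cdot;\Pi W'):W'\in\mathbb R^{d\times m}\}$. It has at most $n_k$ elements and is independent of the sample. So $\sum_j\|\phi_j\|_n^2\le d^{k+\gamma}$ with high probability. By Cauchy–Schwarz,
$$\mathcal R_3\le2\|f_L\|_n^2+2\mathcal R_2\sum_j\|\phi_j\|_n^2\lesssim d^{k+2\gamma}\tau^2\theta .$$
Because $\lambda_1\tau^2=\lambda_3\tau^2=\varepsilon d^{-(k-1)/2}$, we conclude that
$$\mathcal L_\lambda(W)\lesssim d^{(k+1)/2+2\gamma}\,\theta\le d^{-2k-1/2+2\gamma}.$$
For $\gamma<1/4$ and large $d$, it follows that $\min\mathcal L_\lambda\le d^{-2k}$.

**The minimizers.** Minimizers exist because $\mathcal L_\lambda$ is continuous and coercive. Each term of the objective is nonnegative. Since $\lambda_1\ge\lambda_2=\varepsilon$, every minimizer $\hat W$ has training loss at most $d^{-2k}$ and satisfies
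$$\|f_L(\cdot;\hat W)\|_{L^2}^2\lesssim d^{-2k},\qquad\delta_\infty(\hat W)\le\|\hat W\|_{2,4}\lesssim d^{-1/4}.$$
Lemma 11(b) gives $\|P_{>L}f(\cdot;\hat W)\|_{L^2}=o(1)$ for a fixed $L$. Taylor expansion of (2) gives
$$\|P_{\le L}(f-f_L)(\cdot;\hat W)\|_{L^2}\lesssim\frac1{\sqrt m}\sum_r\|\hat w_r\|^2\le\|\hat W\|_{2,4}^2=o(1).$$
These three bounds imply $\|f(\cdot;\hat W)\|_{L^2}=o(1)$. ∎
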